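\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title{Exponential lower bounds for the discrete-time robust\\ stochastic maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum principle of W.~He characterizes the optimal controls of a convex discrete-time robust problem through a reference probability on the set of models. We show that this condition cannot be checked efficiently when the unknown model is a sequence of regimes and the controller observes only a coin-tossing noise. For one fixed scalar, time-invariant, strictly convex linear-quadratic system with finitely many regimes, and some $c>0$, no deterministic algorithm decides in time $O(2^{cN})$ whether the zero control is optimal at horizon $N$. The bound is unconditional and sharp up to the value of $c$. For a second such system, neither the optimal value nor the first optimal action can be computed to exponential accuracy in time $O(2^{N^c})$. The first bound also holds for a robust investment problem with two switching regimes and a finite-state factor.
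\end{abstract}

\section{Introduction}
The stochastic maximum principle replaces an optimization over adapted processes by a forward-backward system and a condition on a Hamiltonian; see Peng \cite{P} and Yong and Zhou \cite{YZ}. For strictly convex linear-quadratic (LQ) problems in discrete time, this system reduces to a Riccati recursion, and the optimal control is found in time polynomial in the horizon.

Under model uncertainty there is one more unknown. Hu and Wang \cite{HW} let the coefficients depend on a parameter $\gamma\in\Gamma$ whose law lies in a set $\Lambda$, and obtained a maximum principle in which the Hamiltonian is averaged against a worst-case reference probability $\lambda^*\in\Lambda$. He \cite{He} proved a discrete-time counterpart and showed that it is sufficient under convexity. In both papers $\lambda^*$ comes from compactness and the minimax theorem. For an investment problem whose market is either bull or bear throughout, \cite[Section 4]{He} gives the optimal portfolio explicitly, up to one scalar equation. It is natural to ask how far this can be pushed. Can $\lambda^*$ be eliminated, or the optimal control be written down, at least for scalar LQ systems whose regime may change from one period to the next?

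Robust control is known to be hard in high dimension. Several robust stability questions are NP-hard \cite{Ne}, and some infinite-horizon questions are undecidable; see the survey \cite{BT}. Robust Markov decision problems with a static adversary are NP-hard \cite{MMX,WKR,Li}, and partially observed finite-horizon versions are PSPACE-complete; see \cite{Bo}. In these finite-horizon results the state space grows with the input, and polynomial algorithms are excluded only under a complexity conjecture. Finite-horizon Markov decision problems are EXPTIME-complete if the horizon $N$ is written in binary \cite{Ba}, but they are still solvable in time polynomial in $N$. The results closest to ours concern zero-sum games whose payoffs are given by a Boolean circuit. Computing their value is EXPTIME-hard, by Feigenbaum, Koller and Shor \cite{FKS}; see also \cite{FK,FIKU}.

In this paper we prove lower bounds for scalar systems of the form
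\[
x_\gamma(k+1)=b_{\gamma_k}(x_\gamma(k))+\sigma_{\gamma_k}(x_\gamma(k))B(k+1).
\]
The coefficients are affine, the regimes $\gamma_k$ range freely over a fixed finite set, and an unconstrained scalar control enters a strictly convex quadratic cost. As in \cite{He}, the control is adapted to the noise and cannot depend on $\gamma$. The obstacle is that such a system contains neither a circuit nor a constraint in which a computation could be placed. We overcome it in two steps. We first turn a linear program of exponential size into a family of product functions described by a finite automaton. We then store the state of the automaton in the integer nearest to $x_\gamma(k)$, and the product function in the remainder. A telescoping convex cost makes the accepting runs of the automaton exactly the worst scenarios for the zero control.

Our results are as follows.
\begin{enumerate}
\item A set $\mathcal A\subset\mathbb N$ is decidable in time $2^{O(n)}$ if and only if there are such a system and an integer $C\ge1$ for which, for all large $n$, the zero control is optimal at horizon $Cn+3$ exactly when $n\in\mathcal A$ (Theorem \ref{univ}).
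\item Hence, for one fixed system, the maximum principle at the zero control can be checked in time $2^{O(N)}$ but not in time $O(2^{cN})$. For a second fixed system, the value and the first optimal action cannot be computed with error $2^{-KN}$ in time $O(2^{N^c})$. Here $c$ and $K$ are positive constants (Theorem \ref{lower}).
\item The bound $2^{cN}$ also holds in the investment model of \cite{He}, if the market may switch between bull and bear and the drift depends on a finite-state factor (Theorem \ref{invest}).
\end{enumerate}
These bounds concern deterministic algorithms and assume no conjecture. The number of regimes in the scalar systems is large, and we do not try to minimize it. We make no claim at fixed accuracy; see Remark \ref{limits}.

Several tools are borrowed. Lemma \ref{matrix} is essentially known, and we prove it only to have it in the form we need. Its first part follows the hardness proof for linear programming \cite{DLR}. Its second part uses local distributions \cite{SA} and the low-degree extension technique of Feige and Kilian \cite{FK} and of Kalai, Raz and Rothblum \cite{KRR}. Using the size of a fixed system as the only input is an idea of Gottesman and Irani \cite{GI}. The penalty in Lemma \ref{graph} is a quadratic scoring rule \cite{Br}.

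Section 2 states the problem and gives the upper bound. Section 3 proves the lower bounds, and Section 4 treats the investment problem.

\subsubsection*{Notation.}
The variables $B(1),\dots,B(N)$ are independent and uniform on $\{-1,1\}$. We put $\mathcal F_k=\sigma(B(1),\dots,B(k))$, with $\mathcal F_0$ trivial. The space $\mathcal U$ of admissible controls consists of all real adapted processes $u(0),\dots,u(N-1)$. It has dimension $2^N-1$, and we give it the inner product $\langle u,v\rangle=\E\sum_k u(k)v(k)$ and the norm $\|u\|$. The indicator function of a point $c$ is $\one_c$. Running times refer to deterministic multitape Turing machines.

\section{Problem formulation}
A \emph{system} consists of a finite set $\mathcal R$ of regimes, a rational number $x_0$, and real functions $b_i(x,u)$, $\sigma_i(x,u)$, $f_i(x,u)$, $i\in\mathcal R$, and $\phi(x)$ of real variables, subject to the following assumptions.
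\begin{description}
\item[(A1)] $b_i$ and $\sigma_i$ are affine with rational coefficients, and $(\partial_xb_i)^2+(\partial_x\sigma_i)^2\le\frac12$.
\item[(A2)] $f_i$ and $\phi$ are quadratic polynomials with rational coefficients and positive definite Hessians.
\end{description}
These data depend neither on time nor on the horizon. For a horizon $N$, let $\Gamma=\mathcal R^N$ and let $\Lambda$ be the set of all probabilities on $\Gamma$. In the scenario $\gamma=(\gamma_0,\dots,\gamma_{N-1})$, the state and the cost are
\begin{align*}
x_\gamma(k+1)&=b_{\gamma_k}(x_\gamma(k),u(k))+\sigma_{\gamma_k}(x_\gamma(k),u(k))B(k+1),\qquad x_\gamma(0)=x_0,\\
y_\gamma(u)&=\E\Big[\sum_{k=0}^{N-1}f_{\gamma_k}(x_\gamma(k),u(k))+\phi(x_\gamma(N))\Big].
\end{align*}
The robust cost is
\[
J(u)=\sup_{\lambda\in\Lambda}\int_\Gamma y_\gamma(u)\lambda(d\gamma)=\max_{\gamma\in\Gamma}y_\gamma(u).
\]
Each $y_\gamma$ is a strongly convex quadratic function. So $J$ has a unique minimizer $u_N^*$, and we write $V_N=J(u_N^*)$.

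Assumptions (H1)--(H6) of \cite{He} hold. By the duality relation of that paper, the process $\partial_u\mathscr H_\gamma$ in its maximum principle is the gradient $\nabla y_\gamma\in\mathcal U$. At the zero control, \cite[Theorems 3.6 and 3.8]{He} therefore read as follows.

\begin{lemma}\label{mp}
We have $u_N^*=0$ if and only if there is $\lambda^*\in\Lambda$ such that
\begin{equation}\label{MP}
\int_\Gamma y_\gamma(0)\lambda^*(d\gamma)=J(0),\qquad \int_\Gamma\nabla y_\gamma(0)\lambda^*(d\gamma)=0.
\end{equation}
\end{lemma}
\begin{proof}
The function $J$ is a finite maximum of smooth convex functions. Its subdifferential at $0$ is thus the convex hull of the gradients $\nabla y_\gamma(0)$ for which $y_\gamma(0)=J(0)$.
\end{proof}

\begin{lemma}\label{upper}
If the system is described by $s$ bits, the solvability of \eqref{MP} can be decided in time $(2|\mathcal R|)^{O(N)}s^{O(1)}$.
\end{lemma}
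\begin{proof}
The numbers $y_\gamma(0)$ and the coordinates of $\nabla y_\gamma(0)$ are rationals with $(Ns)^{O(1)}$ bits. They are computed by running through the $2^N$ noise paths. Then \eqref{MP} is a linear program with $|\mathcal R|^N$ nonnegative unknowns and $O(2^N)$ equations. Linear programs are solvable in time polynomial in their size \cite{Kh}.
\end{proof}

\begin{remark}\upshape
If all $\sigma_i$ vanish, the gradients $\nabla y_\gamma(0)$ are deterministic. Carath\'eodory's theorem then shows that $N+1$ atoms suffice for $\lambda^*$. With noise, every scenario may be needed. Take $\mathcal R=\{-1,1\}$, $x_0=1$, $b_i=x/2$, $\sigma_i=ix/2$, $f_i=(u-ix)^2+x^2$ and $\phi=x^2$. Then $x_\gamma(k)$ is the indicator of the event that $B(j+1)=\gamma_j$ for all $j<k$. All $y_\gamma(0)$ coincide, and $\nabla y_\gamma(0)(k)=-2\gamma_kx_\gamma(k)$. So \eqref{MP} says that the two continuations of each initial segment have equal mass. Its only solution is the uniform law on all $2^N$ scenarios.
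\end{remark}

A large support does not by itself exclude a simple formula, as this example shows. To exclude every efficient form of the optimality condition, we study the following problem:
\[
\text{given } N,\text{ decide whether \eqref{MP} has a solution.}\qquad(\star)
\]

\section{The lower bounds}
We pass from a computation to a matrix, from the matrix to product functions, and from these to a scalar system.

\subsection{Matrices which encode a computation}
For a real matrix $M$, put
\begin{equation}\label{margin}
\varepsilon(M)=\min_\mu\|\mu^\top M\|_1=\max_{\|\xi\|_\infty\le1}\ \min_\alpha\ (M\xi)_\alpha .
\end{equation}
Here $\mu$ runs over the probability vectors on the rows, and the equality is the minimax theorem. Thus $\varepsilon(M)=0$ exactly when $0$ lies in the convex hull of the rows.

Rows and columns will be named by binary strings. A string which names no row is assigned a copy of one fixed row, and a string which names no column is assigned a zero column. This does not change $\varepsilon(M)$, so names may be lengthened at will.

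Fix a deterministic one-tape machine $\mathcal D$. We may assume that it halts on cell $0$ and leaves the symbol $\mathsf{acc}$ there if and only if it accepts. Let $w$ be an input with $|w|\le m$ on which $\mathcal D$ halts within $2^{m-1}$ steps, and put $T=2^m$. Close the tape into a cycle of $T$ cells. The computation is then an array $z(t,i)$, $0\le t<T$, $i\in\mathbb Z/T\mathbb Z$, over a fixed alphabet $\Sigma$, with
\[
z(t+1,i)=\Phi\big(z(t,i-1),z(t,i),z(t,i+1)\big)
\]
for a fixed map $\Phi$. The word $w$ is accepted if and only if $z(T-1,0)=\mathsf{acc}$.

\begin{lemma}\label{matrix}
For large $m$ there are matrices $M$ and $M'$, with entries in $\{-1,0,1\}$, such that the following hold.
\begin{description}
\item[(i)] $\varepsilon(M)=0$ if and only if $w$ is accepted. The names have $O(m)$ bits, and an entry is computable from $w$, $m$ and the two names in time $m^{O(1)}$ and space $O(m)$.
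\item[(ii)] $\varepsilon(M')=0$ if $w$ is accepted, and $\varepsilon(M')\ge2^{-m^{O(1)}}$ otherwise. The names have $m^{O(1)}$ bits, and an entry is computable in time $m^{O(1)}$.
\end{description}
\end{lemma}
\begin{proof}
Part (ii) is proved in the appendix. For (i), the columns are the triples $(t,i,s)$ with $s\in\Sigma$. The rows are
\begin{gather*}
-\one_{(0,i,z(0,i))},\qquad\qquad \one_{(T-1,0,\mathsf{acc})},\\
\one_{(t,i-1,s_1)}+\one_{(t,i,s_2)}+\one_{(t,i+1,s_3)}-\one_{(t+1,i,\Phi(s_1,s_2,s_3))},
\end{gather*}
for all $i$, all $t<T-1$ and all $s_1,s_2,s_3\in\Sigma$. Computing an entry takes a look-up in $w$ and a few increments and comparisons of $m$-bit numbers.

By induction on $t$, each vector $-\one_{(t,i,z(t,i))}$ is a sum of rows. If $w$ is accepted, take $(t,i)=(T-1,0)$ and add the row $\one_{(T-1,0,\mathsf{acc})}$. The resulting sum vanishes, so $\varepsilon(M)=0$.

If $w$ is rejected, put $\xi(t,i,s)=4^TI_{\{s\ne z(t,i)\}}-4^t$. Its products with the first two kinds of rows are $1$ and $4^T-4^{T-1}$. In a row of the third kind, the last symbol can differ from $z$ only if one of the first three does. The product is therefore at least $4^{t+1}-3\cdot4^t>0$. Hence $\varepsilon(M)>0$.
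\end{proof}

\subsection{Reduction to product functions}
A \emph{product function} on $\{0,1\}^L$ is a function
\[
\rho(c)=\pm\prod_{j=1}^L\chi_j(c_j),\qquad \chi_j(t)\in\{t,\ 1-t,\ 1,\ 2t-1\}.
\]
Its \emph{code} is the word formed by the sign and the $L$ letters $\chi_1,\dots,\chi_L$. The indicator of a subcube is a product function. So is $\one_{c'}-\one_c$, if $c$ and $c'$ differ in exactly one bit.

Let $\mathcal M$ be a one-tape machine which can sense the ends of its tape. Let $w$ be a binary word and $\ell\ge\max(|w|,2)$. We say that $\mathcal M$ \emph{computes} a $2^\ell\times2^\ell$ matrix $M$ \emph{from} $(w,\ell)$ if the following holds for all $\alpha,\beta\in\{0,1\}^\ell$. Started on $\ell$ cells whose three input tracks hold $w0^{\ell-|w|}$, $\alpha$ and $\beta$, it stays on these cells and returns $M(\alpha,\beta)\in\{-1,0,1\}$ in fewer than $2^\ell$ steps.

Returning a value $s$ means the following. The machine erases everything except the track $\beta$, writes $00$, $10$ or $11$ into two reserved bits of the first cell according as $s=0$, $1$ or $-1$, and removes its head. Any algorithm using space $O(\ell)$ and time $\ell^{O(1)}$ can be put in this form for large $\ell$, by enlarging the tape alphabet.

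\begin{lemma}\label{product}
Given $\mathcal M$, there is an integer $q$ with the following property. For each $w$ there are families $\mathcal P_\ell$, $\ell\ge\max(|w|,2)$, of product functions on $\{0,1\}^L$, where $L=q\ell+1$, such that:
\begin{description}
\item[(a)] The codes of the members of all $\mathcal P_\ell$ form the language of a nondeterministic finite automaton with $O(|w|+1)$ states. It can be constructed from $w$ in polynomial time.
\item[(b)] If $\mathcal M$ computes $M$ from $(w,\ell)$ and $\varepsilon(M)=0$, then $0$ lies in the convex hull of $\mathcal P_\ell$.
\item[(c)] If $\mathcal M$ computes $M$ from $(w,\ell)$ and $\varepsilon(M)\ge\varepsilon$ with $0<\varepsilon\le1$, then there is $v:\{0,1\}^L\to[-2,2]$ such that $\sum_c\rho(c)v(c)\ge4^{-L}\varepsilon$ for all $\rho\in\mathcal P_\ell$.
\end{description}
\end{lemma}
\begin{proof}
{\bf Step 1: (A computation which flips one bit at a time)} Encode each cell, together with the state of the head if it is there, by a fixed number of bits. Each input track has its own bit, and erased bits are $0$. One step of $\mathcal M$ is given by a local rule, in which a cell is updated from itself and its neighbours. Extend this rule arbitrarily to bit patterns which do not occur. A configuration without a head is left unchanged.

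A \emph{register} $X$ is a configuration together with an $\ell$-digit binary clock. The clock has one digit per cell, the least significant first, and is \emph{full} if it equals $2^\ell-1$. If the clock is not full, let $F(X)$ be obtained by applying the local rule and adding one to the clock. If it is full, let $F(X)$ be the all-zero register $0$.

A string $c\in\{0,1\}^L$ is read as $c=(\theta,X,Y)$. It consists of a bit $\theta$ followed by $\ell$ blocks of $q$ bits, and the $j$th block holds the $j$th cells of the registers $X$ and $Y$. Define the successor $c^+$ as follows.
\begin{itemize}
\item If $\theta=0$ and $Y\ne F(X)$, flip the first bit of $Y$ which differs from $F(X)$.
\item If $\theta=0$, $Y=F(X)$ and the clock of $X$ is not full, flip $\theta$.
\item If $\theta=1$ and $X\ne Y$, flip the first bit of $X$ which differs from $Y$.
\item If $\theta=1$ and $X=Y$, flip $\theta$.
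\end{itemize}
The remaining strings are $(0,X,0)$ with a full clock in $X$. We call them \emph{terminal}.

The orbit of $(1,X,Y)$ reaches $(0,Y,Y)$. The orbit of $(0,X,Y)$ reaches $(0,F(X),F(X))$ if the clock of $X$ is not full, and $(0,X,0)$ otherwise. Since the clock increases, every orbit ends at a terminal string. In particular no orbit repeats a string, so the number $d(c)$ of strings in the orbit of $c$ lies between $1$ and $2^L$.

Let $\mathrm{in}(\alpha,\beta)=(0,X,0)$, where $X$ is the initial configuration with clock $0$. Let $\mathrm{out}(s,\beta)$ be the terminal string whose configuration returns $s$ and holds the track $\beta$. The strings $\mathrm{out}(1,\beta)$ and $\mathrm{out}(-1,\beta)$ differ in one bit. If $\mathcal M$ computes $M$, the orbit of $\mathrm{in}(\alpha,\beta)$ ends at $\mathrm{out}(M(\alpha,\beta),\beta)$.

{\bf Step 2: (The family and its automaton)} Let $\mathcal P_\ell$ consist of the functions
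\begin{equation}\label{family}
\sum_{\beta}\one_{\mathrm{in}(\alpha,\beta)},\qquad \one_{c^+}-\one_c,\qquad -\one_{\mathrm{out}(0,\beta)},\qquad -\one_{\mathrm{out}(1,\beta)}-\one_{\mathrm{out}(-1,\beta)},
\end{equation}
for all $\alpha$, all nonterminal $c$ and all $\beta$. The second kind changes one bit, and the others are signed indicators of subcubes. So all are product functions.

Consider a code of the first, third or fourth kind. On one track each letter is freely chosen from $t$ and $1-t$, and all other letters are prescribed. After the first $|w|+1$ blocks the pattern is periodic. Such codes are recognized with $O(|w|+1)$ states.

A code of the second kind has exactly one letter $2t-1$, which marks the flipped position. The sign gives the old value of that bit, and the other letters spell the rest of $c$. An automaton guesses whether the clock of $X$ is full and checks the guess at the end. By remembering the last three blocks and one carry bit, it computes $F(X)$ cell by cell, with a delay of one block. It can thus compare $Y$ with $F(X)$ and with $X$, and check that the marked position is the one required in Step 1. This takes a number of states depending only on $\mathcal M$. A counter enforces $\ell\ge\max(|w|,2)$, and (a) follows.

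{\bf Step 3: (Proof of (b) and (c))} Suppose that $\mu^\top M=0$ for a probability vector $\mu$. Combine the functions of the first kind with weights $\mu_\alpha$. For each $\alpha$ and $\beta$, add the functions of the second kind along the orbit of $\mathrm{in}(\alpha,\beta)$, again with weight $\mu_\alpha$. The result is
\[
\sum_{\alpha,\beta}\mu_\alpha\one_{\mathrm{out}(M(\alpha,\beta),\beta)}.
\]
Since $\mu^\top M=0$, the strings $\mathrm{out}(1,\beta)$ and $\mathrm{out}(-1,\beta)$ have equal coefficients. The sum is therefore cancelled by nonnegative multiples of the last two kinds in \eqref{family}. Normalizing the weights gives (b).

For (c), use \eqref{margin} to choose $\xi$ with $\|\xi\|_\infty\le1$ and $(M\xi)_\alpha\ge\varepsilon$ for all $\alpha$. Put $\delta=4^{-L}\varepsilon$ and
\[
v(c)=\begin{cases}s\xi_\beta-\delta d(c)&\text{if the orbit of $c$ ends at }\mathrm{out}(s,\beta),\\ -\delta d(c)&\text{if it ends at any other terminal string.}\end{cases}
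\]
Then $|v|\le2$. For the last three kinds in \eqref{family}, the sum $\sum_c\rho(c)v(c)$ equals $\delta$, $\delta$ and $2\delta$. For the first kind it is at least $(M\xi)_\alpha-2^{\ell+L}\delta\ge\varepsilon/2\ge\delta$.
\end{proof}

\subsection{Realization by a scalar system}
Our regimes may follow one another in any order, whereas the transitions of an automaton may not. The next lemma closes this gap with a convex cost.

Take a finite directed graph on the vertices $0,1,\dots,r$, where $r\ge1$. Loops and multiple edges are allowed. Put $\kappa=1/(8(r+1))$. Suppose that each edge $i$, with tail $\nu_i$ and head $\nu_i'$, carries rational numbers $A_i,C_i,D_i,E_i\in[-\kappa,\kappa]$ and $G_i\in\{0,1\}$. Write
\[
S_\nu(x)=2\nu x-\nu^2=x^2-(x-\nu)^2,\qquad \psi_i(x)=E_i(x-\nu_i)+G_i.
\]
We define a system whose regimes are the edges. It has $x_0=0$ and
\begin{equation}\label{system}
\begin{aligned}
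b_i(x)&=\nu_i'+A_i(x-\nu_i)+D_i,\qquad \sigma_i(x)=C_i(x-\nu_i),\qquad \phi(x)=x^2+S_r(x),\\
f_i(x,u)&=u^2-2u\psi_i(x)+\big[x^2-b_i(x)^2-\sigma_i(x)^2\big]+\big[S_{\nu_i}(x)-S_{\nu_i'}(b_i(x))\big].
\end{aligned}
\end{equation}
A scenario is called a \emph{walk} if its edges, in their order, form a walk from $0$ to $r$. Let $g_\gamma(k)=\psi_{\gamma_k}(x_\gamma(k))$. This process does not depend on the control.

\begin{lemma}\label{graph}
The system \eqref{system} satisfies (A1) and (A2). For every horizon and every scenario, $|g_\gamma(k)|\le2$ and
\begin{equation}\label{cost}
y_\gamma(u)=\|u\|^2-2\langle g_\gamma,u\rangle-\pi_\gamma,
\end{equation}
where $\pi_\gamma=0$ if $\gamma$ is a walk, and $\pi_\gamma\ge\frac12$ otherwise.
\end{lemma}
\begin{proof}
The quadratic part of $f_i$ is $u^2-2E_iux+(1-A_i^2-C_i^2)x^2$. Since $A_i^2+C_i^2+E_i^2\le3\kappa^2<\frac12$, both assumptions hold.

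Let $s_k$ be the tail of $\gamma_k$ for $k<N$, and put $s_N=r$. Let $t_k$ be the head of $\gamma_{k-1}$ for $k\ge1$, and put $t_0=0$. Thus $\gamma$ is a walk exactly when $s_k=t_k$ for $0\le k\le N$. We claim that in every scenario
\begin{equation}\label{near}
|x_\gamma(k)-t_k|\le\tfrac14 .
\end{equation}
This is true for $k=0$. If it is true for $k$, then $|x_\gamma(k)-s_k|\le r+\frac14$, and so
\[
|x_\gamma(k+1)-t_{k+1}|\le2\kappa\big(r+\tfrac14\big)+\kappa\le\tfrac14 .
\]
The same bound gives $|g_\gamma(k)|\le2$.

The first bracket in $f_{\gamma_k}$ has expectation $\E x_\gamma(k)^2-\E x_\gamma(k+1)^2$. These terms and the term $x^2$ of $\phi$ add up to $x_0^2=0$. Put $m_k=\E x_\gamma(k)$. As $S_\nu$ is affine, the second bracket has expectation $S_{s_k}(m_k)-S_{t_{k+1}}(m_{k+1})$. Since $S_{t_0}=0$, we obtain \eqref{cost} with
\[
\pi_\gamma=\sum_{k=0}^N\big[S_{t_k}(m_k)-S_{s_k}(m_k)\big]=\sum_{k=0}^N\big[(m_k-s_k)^2-(m_k-t_k)^2\big].
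\]
A summand vanishes if $s_k=t_k$. Otherwise, by \eqref{near}, it is at least $(3/4)^2-(1/4)^2=\frac12$.
\end{proof}

\begin{lemma}\label{real}
Fix $\mathcal M$, and let $q$ be as in Lemma \ref{product}. From a word $w$ one can construct, in polynomial time, a system of the form \eqref{system} with $r=O(|w|+1)$ and with the following property. Suppose that $\mathcal M$ computes $M$ from $(w,\ell)$, and let $N=q\ell+3$.
\begin{description}
\item[(a)] If $\varepsilon(M)=0$, then $u_N^*=0$ and $V_N=0$.
\item[(b)] If $\varepsilon(M)\ge\varepsilon$ with $0<\varepsilon\le1$, then $V_N\le-\tau^2/5$ and $u_N^*(0)\ge\tau^2/10$, where $\tau=(\kappa/8)^N\varepsilon$.
\end{description}
The system does not depend on $\ell$. The numerators and denominators of its coefficients are bounded by a polynomial in $r$.
\end{lemma}
\begin{proof}
Take the automaton of Lemma \ref{product}(a). We may assume that each transition reads one symbol, and that there is one initial state, which no transition enters. Number the states $0,\dots,r-2$, with $0$ initial, and add two vertices $r-1$ and $r$. The edges are listed below, and all numbers not mentioned are zero.
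\begin{itemize}
\item A transition reading the sign $\pm$ is an edge with $D=\pm\kappa$.
\item A transition reading a letter $\chi$ is an edge with $A+Cs=\kappa\chi\big((1+s)/2\big)$ for $s=\pm1$.
\item Each accepting state is joined to $r$ by an edge with $E=\kappa$.
\item There are an edge $0\to r-1$ with $G=1$, a loop at $r-1$, and an edge $r-1\to r$.
\end{itemize}
All these numbers belong to $\{0,1,\pm\kappa/2,\pm\kappa\}$, which gives the bound on the coefficients.

Recall that $N=L+2$, and define a random string $c$ by $c_j=(1+B(j+1))/2$, $1\le j\le L$. It is uniform on $\{0,1\}^L$ and $\mathcal F_{N-1}$-measurable. Along a walk, the remainder $\bar x(k)=x_\gamma(k)-s_k$ satisfies $\bar x(0)=0$ and
\[
\bar x(k+1)=\big(A_{\gamma_k}+C_{\gamma_k}B(k+1)\big)\bar x(k)+D_{\gamma_k},\qquad g_\gamma(k)=E_{\gamma_k}\bar x(k)+G_{\gamma_k}.
\]
One walk of length $N$ passes through $r-1$, and it has $g_\gamma=(1,0,\dots,0)$. Every other walk of length $N$ reads the code of some $\rho\in\mathcal P_\ell$ and then moves to $r$. It has
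\[
g_\gamma=\big(0,\dots,0,\kappa^N\rho(c)\big).
\]
Every $\rho\in\mathcal P_\ell$ occurs in this way. By Lemma \ref{graph}, $J(0)=0$.

In case (a), Lemma \ref{product}(b) gives a probability $\lambda$ on the walks with $\int g_\gamma\lambda(d\gamma)=0$. Averaging \eqref{cost} yields $J(u)\ge\|u\|^2$, which proves the assertion.

In case (b), take $v$ from Lemma \ref{product}(c) and put $\bar v=(1,0,\dots,0,v(c))\in\mathcal U$. Then $\|\bar v\|^2\le5$. For every walk,
\[
\langle g_\gamma,\bar v\rangle\ge\min\big(1,\ \kappa^N2^{-L}4^{-L}\varepsilon\big)\ge\tau,
\]
and so $y_\gamma(\tau\bar v/5)\le-\tau^2/5$. For every other scenario, $|\langle g_\gamma,\bar v\rangle|\le6$. Since $\tau\le1/100$, such a scenario has
\[
y_\gamma(\tau\bar v/5)\le\frac{\tau^2}5+\frac{12\tau}5-\frac12\le-\frac{\tau^2}5 .
\]
Hence $V_N\le-\tau^2/5$. Finally, the walk through $r-1$ gives $\|u_N^*\|^2-2u_N^*(0)\le V_N$, so $u_N^*(0)\ge\tau^2/10$.
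\end{proof}

\subsection{The complexity of the optimality condition}
We can now describe the sets of horizons at which the maximum principle holds at the zero control. For $\mathcal A\subset\mathbb N$, the time needed to decide whether $n\in\mathcal A$ is measured in terms of $n$ itself.

\begin{theorem}\label{univ}
For a set $\mathcal A\subset\mathbb N$ the following are equivalent.
\begin{description}
\item[(i)] $\mathcal A$ is decidable in time $2^{O(n)}$.
\item[(ii)] There are a system satisfying (A1)--(A2) and an integer $C\ge1$ such that, for all large $n$, condition \eqref{MP} is solvable at horizon $Cn+3$ if and only if $n\in\mathcal A$.
\end{description}
If (i) holds, there are also a second such system and positive integers $C',d,K$ such that, for all large $n$ and $N=C'n^d+3$,
\begin{equation}\label{gap}
\begin{cases}V_N=0\ \text{ and }\ u_N^*(0)=0&\text{if }n\in\mathcal A,\\ V_N\le-2^{-KN}\ \text{ and }\ u_N^*(0)\ge2^{-KN}&\text{if }n\notin\mathcal A.\end{cases}
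\end{equation}
In both systems the dynamics can be taken independent of the control.
\end{theorem}
\begin{proof}
Lemma \ref{upper} shows that (ii) implies (i). Assume (i). There are a one-tape machine $\mathcal D$ and an integer $c_1\ge1$ such that, for large $n$ and $m=c_1n$, the machine decides on input $1^n$ whether $n\in\mathcal A$ within $2^{m-1}$ steps.

Let $M$ be the matrix of Lemma \ref{matrix}(i). Choose an integer $c_2$ so that its names fit into $\ell=c_2n$ bits. An algorithm can recover $n$ from the length $\ell$ of the names and then compute an entry, in space $O(\ell)$ and time $\ell^{O(1)}$. So one machine $\mathcal M$ computes $M$ from the empty word and $\ell$, for all large $n$. Apply Lemma \ref{real} to the empty word. At horizon $qc_2n+3$, the resulting system has $u_N^*=0$ if $n\in\mathcal A$, and $u_N^*(0)>0$ otherwise. With Lemma \ref{mp}, this gives (ii).

For \eqref{gap}, use $M'$ from Lemma \ref{matrix}(ii) and take $\ell=n^d$. Choose $d$ so large that, for large $n$, the names and the computation of an entry fit into $\ell$ cells, and $\varepsilon(M')\ge2^{-\ell}$ when $n\notin\mathcal A$. As before, one machine computes $M'$ from the empty word and $\ell$. Lemma \ref{real} now applies with $\tau\ge(\kappa/16)^N$, and $\kappa$ does not depend on $n$.
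\end{proof}

\begin{theorem}[Lower bounds]\label{lower}
There are constants $c,K>0$ for which the following hold. All systems satisfy (A1)--(A2).
\begin{description}
\item[(i)] For some fixed system, problem $(\star)$ is decidable in time $2^{O(N)}$ but not in time $O(2^{cN})$.
\item[(ii)] For some fixed system, neither $V_N$ nor $u_N^*(0)$ can be computed from $N$ with error at most $2^{-KN}$ in time $O(2^{N^c})$.
\item[(iii)] If the system is part of the input and $N$ is written in unary, problem $(\star)$ is EXPTIME-complete. This remains true if the numerators and denominators of the coefficients are written in unary.
\end{description}
\end{theorem}
\begin{proof}
By the time hierarchy theorem \cite{HS}, some set of binary words is decidable in time $O(2^{2^{k+3}})$ on words of length $k$, but not in time $O(2^{2^{k+1}})$. Identify a word $w$ of length $k$ with the integer $n$ whose binary expansion is $1w$, so that $2^k\le n<2^{k+1}$. We obtain a set $\mathcal A$ which is decidable in time $2^{O(n)}$ but not in time $O(2^n)$. Apply Theorem \ref{univ} to it.

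For the first system, an algorithm for $(\star)$ with running time $O(2^{N/(2C)})$ would decide $\mathcal A$ in time $O(2^n)$. Together with Lemma \ref{upper}, this proves (i).

For the second system, an approximation of either quantity with error $2^{-(K+2)N}$ separates the two cases of \eqref{gap}. If it were computable in time $O(2^{N^{1/(2d)}})$, then $\mathcal A$ would again be decidable in time $O(2^n)$. This proves (ii), after renaming $K+2$ as $K$.

In (iii), membership follows from Lemma \ref{upper}. Let $\mathcal D$ decide a language in EXPTIME. For an input $w$, choose $m$ polynomial in $|w|$ and large enough for Lemma \ref{matrix}(i), and take $\ell=c_2m$ as above. One machine $\mathcal M$ computes the corresponding matrix from $(w1,\ell)$, since the final $1$ marks the end of $w$ and $\ell$ determines $m$. Lemma \ref{real} produces in polynomial time a system with polynomially bounded numerators and denominators. For this system, \eqref{MP} is solvable at horizon $q\ell+3$ exactly when $w$ is accepted.
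\end{proof}

\begin{remark}\label{limits}\upshape
Both the number of scenarios and the accuracy matter. For the systems \eqref{system}, the numbers $\pi_\gamma$ and $\langle g_\gamma,g_{\gamma'}\rangle$ are computable in polynomial time, by the recursions for first and mixed second moments. Also, $\int g_\gamma\lambda(d\gamma)=0$ exactly when $\lambda$ lies in the kernel of the Gram matrix. So if $\Gamma$ is replaced by an explicit list of polynomially many scenarios, \eqref{MP} becomes a linear program of polynomial size.

As for the accuracy, \eqref{cost} and the minimax theorem give
\[
-V_N=\min_{\lambda\in\Lambda}\Big\{\Big\|\int g_\gamma\lambda(d\gamma)\Big\|^2+\int\pi_\gamma\lambda(d\gamma)\Big\}.
\]
Replacing a minimizer by the empirical law of $s$ independent samples raises the expression by at most $4N/s$ in expectation. Hence a search over lists of polynomially many scenarios gives $V_N$ with inverse-polynomial error. A superpolynomial lower bound for $V_N$ at that accuracy, for these systems, would imply $\mathrm P\ne\mathrm{NP}$.
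\end{remark}

\section{Discrete-time robust investment problem}
We return to the model of \cite[Section 4]{He}, in which the drift of a stock may be any bounded adapted process. Take one stock with volatility $\frac12$ and a constant interest rate $e>0$. In each period the market is bull or bear, so that $\Gamma=\{1,2\}^N$, and $\Lambda$ contains all probabilities on $\Gamma$.

The drift is driven by a factor with values in a finite set $\mathcal Z$:
\[
Z_\gamma(k+1)=\Delta\big(Z_\gamma(k),\gamma_k,B(k+1)\big),\qquad Z_\gamma(0)=Z_0.
\]
The excess return is $\mathbb A_\gamma(k)=0$ for $k<N-1$, and $\mathbb A_\gamma(N-1)=a(Z_\gamma(N-1))$ for a function $a:\mathcal Z\to\{-\frac14,0,\frac14\}$. In each scenario the stock price is positive and the market is free of arbitrage. The wealth follows
\[
x_\gamma(k+1)=(1+e)x_\gamma(k)+\mathbb A_\gamma(k)u(k)+\tfrac12u(k)B(k+1),\qquad x_\gamma(0)=x_0>0.
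\]
With zero benchmark and unit weights, the investor's problem is to
\[
\text{minimize}\quad\sup_{\lambda\in\Lambda}\int_\Gamma\E\Big[\frac12\sum_{k=0}^{N-1}u(k)^2-x_\gamma(N)\Big]\lambda(d\gamma)\quad\text{over }u\in\mathcal U.\qquad(\star\star)
\]

\begin{theorem}\label{invest}
Let $\mathcal A\subset\mathbb N$ be decidable in time $2^{O(n)}$. There are fixed data $(\mathcal Z,Z_0,\Delta,a)$ and an integer $C\ge1$ such that, for all large $n$, the zero portfolio solves $(\star\star)$ at horizon $Cn+4$ if and only if $n\in\mathcal A$. In particular, for some such data and some $c>0$, optimality of the zero portfolio cannot be decided in time $O(2^{cN})$.
\end{theorem}
\begin{proof}
Take $\ell=c_2n$ and the families $\mathcal P_\ell$ used for the first system of Theorem \ref{univ}. Let $N=2L+2=2qc_2n+4$. Read $\gamma_0$ as a sign and each pair $(\gamma_{2j-1},\gamma_{2j})$, $1\le j\le L$, as one of the four letters. Put $c_j=(1+B(2j+1))/2$. Let $\rho_\gamma$ be the product function with this code if it belongs to $\mathcal P_\ell$, and let $\rho_\gamma=-\one_{\mathrm{out}(0,0^\ell)}$ otherwise. Then $\rho_\gamma$ ranges exactly over $\mathcal P_\ell$.

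A deterministic finite automaton which reads the pairs $(\gamma_k,B(k+1))$ can do three things at once. It runs the determinized automaton of Lemma \ref{product}(a) on the code. It keeps the signed partial product of the $\chi_j(c_j)$, which lies in $\{-1,0,1\}$. It also tests whether $c=\mathrm{out}(0,0^\ell)$, a string which is periodic after its first bit. Take this automaton as $(\mathcal Z,Z_0,\Delta)$. We can then choose $a$ so that $\mathbb A_\gamma(N-1)=\frac14\rho_\gamma(c)$.

The cost in scenario $\gamma$ is
\[
\tfrac12\|u\|^2-\tfrac14\E\big[\rho_\gamma(c)u(N-1)\big]-(1+e)^Nx_0 .
\]
If $n\in\mathcal A$, a convex combination of the $\rho_\gamma$ vanishes by Lemma \ref{product}(b), so the zero portfolio is optimal. Otherwise take $v$ from Lemma \ref{product}(c). Investing a small positive multiple of $v(c)$ in the last period lowers the cost in every scenario. The last assertion follows by choosing $\mathcal A$ as in the proof of Theorem \ref{lower}.
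\end{proof}

\appendix
\section*{Appendix: The proof of Lemma \ref{matrix}(ii)}
\begin{proof}
Choose a prime $p$ with $m+1<p\le2m+2$. For large $m$ we may regard $\Sigma$ as a subset of $\mathbb F_p$ and extend $\Phi$ by zero to $\mathbb F_p^3$. Identify the cells $i$ with $\{0,1\}^m\subset\mathbb F_p^m$ by binary expansion. Let $\hat z(t,\cdot)$ be the multilinear polynomial on $\mathbb F_p^m$ which extends $z(t,\cdot)$.

A \emph{site} is a pair $(t,y)$ with $0\le t<T$ and $y\in\mathbb F_p^m$. Consider the following rules for an assignment $\zeta$ of elements of $\mathbb F_p$ to sites.
\begin{description}
\item[(R1)] $\zeta(0,i)=z(0,i)$ for each cell $i$.
\item[(R2)] $\zeta(t+1,i)=\Phi(\zeta(t,i-1),\zeta(t,i),\zeta(t,i+1))$, where $i\pm1$ are the cells next to $i$.
\item[(R3)] $\zeta(t,y)=(1-y_j)\zeta(t,y^{j,0})+y_j\zeta(t,y^{j,1})$, where $y^{j,s}$ is $y$ with its $j$th coordinate set to $s$.
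\item[(R4)] $\sum_{s\in\mathbb F_p}\zeta(t,i+sy)=0$ for each cell $i$ and each $y$, with $i+sy$ computed in $\mathbb F_p^m$.
\item[(R5)] $\zeta(T-1,0)=\mathsf{acc}$.
\end{description}
The assignment $\hat z$ satisfies (R1)--(R3). It satisfies (R4) because a polynomial of degree less than $p-1$ sums to zero over $\mathbb F_p$. It satisfies (R5) exactly when $w$ is accepted.

Put $\eta=2^{-3m}$ and $h=3mp$, so that $(1-1/p)^h\le\eta$. Call a set of sites \emph{small} if it has at most $hp$ elements. The number $Q$ of small sets is at most $2^{m^{O(1)}}$. An assignment on a small set $S$ is \emph{legal} if it obeys every rule whose sites all lie in $S$.

The rows of $M'$ are the pairs $(S,\zeta)$ with $\zeta$ legal on $S$. The columns are the triples $(S,S',\zeta')$ with $S$ small, $S'\subsetneq S$ and $\zeta'\in\mathbb F_p^{S'}$. Such a column has entry $1$ in the rows $(S,\zeta)$ with $\zeta|_{S'}=\zeta'$. It has entry $-1$ in the row $(S',\zeta')$, if that row exists, and entry $0$ elsewhere. Legality is tested by scanning the sites and the pairs of sites in $S$. So names have polynomial length and entries are computable in polynomial time.

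If $w$ is accepted, the uniform probability $\mu$ on the rows $(S,\hat z|_S)$ satisfies $\mu^\top M'=0$. Now let $w$ be rejected. We show that $\varepsilon(M')>\eta/(2Q)$.

Suppose instead that $\|\mu^\top M'\|_1\le\eta/(2Q)$ for a probability vector $\mu$. Let $\mu_S$ be the measure which $\mu$ puts on the legal assignments on $S$. Some $\mu_S$ has mass at least $1/Q$. The columns with $S'=\emptyset$ then show that $\mu_\emptyset$ has mass at least $1/(2Q)$. Rescale $\mu$ so that this mass is $1$. For small sets $S'\subset S$ and any event $H$ depending only on $\zeta|_{S'}$, we now have
\begin{equation}\label{cons}
|\mu_S(H)-\mu_{S'}(H)|\le\eta .
\end{equation}
In particular, every $\mu_S$ has mass at most $2$.

Draw $Y_1,\dots,Y_h$ independently and uniformly from $\mathbb F_p^m$. Put $S_t=\{(t,Y_1),\dots,(t,Y_h)\}$ and $S_{-1}=\emptyset$. Let $H_t$ be the event that $\zeta=\hat z$ on $S_t$. For a site $o$, let $W_o$ be the event that $\zeta(o)\ne\hat z(o)$. Averaging over the $Y_j$, define
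\[
P_t=\E\,\mu_{S_t}(H_t),\qquad R_t(o)=\E\,\mu_{S_t\cup\{o\}}(H_t\cap W_o).
\]
Thus $P_{-1}=1$.

{\bf Step 1: (Cells at time $t$)} Let $t\ge0$ and $o=(t,i)$ for a cell $i$. We may generate the sample as $Y_j=i+s_jd_j$, with all $d_j\in\mathbb F_p^m$ and $s_j\in\mathbb F_p\setminus\{0\}$ independent and uniform. The set $S=\{(t,i+sd_j):s\in\mathbb F_p,\ j\le h\}$ is small, contains $S_t\cup\{o\}$, and does not depend on the $s_j$.

Fix the $d_j$ and a legal $\zeta$ on $S$ with $\zeta(o)\ne\hat z(o)$. For each $j$ there is $s\ne0$ such that $\zeta$ and $\hat z$ differ at $(t,i+sd_j)$. This follows from (R4), and is trivial if $d_j=0$. Hence $H_t$ holds with probability at most $(1-1/p)^h\le\eta$ over the $s_j$. Integrating against $\mu_S$ and using \eqref{cons}, we get $R_t(t,i)\le3\eta$.

{\bf Step 2: (Sites at time $t+1$)} Suppose that (R2) or (R3) expresses $\zeta(o)$ through $\zeta(o_1),\dots,\zeta(o_k)$. For legal assignments on $S_t\cup\{o,o_1,\dots,o_k\}$ we have $W_o\subset\bigcup_jW_{o_j}$. By \eqref{cons},
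\[
R_t(o)\le\sum_{j=1}^kR_t(o_j)+(k+1)\eta .
\]
For $0\le t\le T-2$, rule (R2) and Step 1 give $R_t(t+1,i)\le13\eta$ for every cell $i$. For $t=-1$ the left side vanishes by (R1).

Let $a_j$ be the largest value of $R_t(t+1,y)$ over the points $y$ with at most $j$ coordinates outside $\{0,1\}$. Rule (R3) gives $a_j+3\eta\le2(a_{j-1}+3\eta)$. Therefore
\[
R_t(t+1,y)\le(2^{m+4}-3)\eta\qquad\text{for all } y\in\mathbb F_p^m,\ -1\le t\le T-2.
\]

{\bf Step 3: (Summation over time)} Use an independent sample $Y_1',\dots,Y_h'$ for $S_{t+1}$ and $H_{t+1}$. On the small set $S_t\cup S_{t+1}$,
\[
H_t\subset H_{t+1}\cup\bigcup_{j=1}^h\big(H_t\cap W_{(t+1,Y_j')}\big).
\]
By \eqref{cons} and Step 2,
\[
P_t\le P_{t+1}+h(2^{m+4}-3)\eta+(h+2)\eta\le P_{t+1}+h2^{m+4}\eta .
\]
Summing over $-1\le t\le T-2$ gives $P_{T-1}\ge1-16h2^{-m}$.

On the other hand, let $o=(T-1,0)$. As $w$ is rejected, (R5) shows that every legal assignment on a set containing $o$ lies in $W_o$. So $P_{T-1}\le R_{T-1}(o)+\eta\le4\eta$ by Step 1. Since $h=O(m^2)$, the two bounds on $P_{T-1}$ contradict each other for large $m$.
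\end{proof}

\end{document}
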